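# Semi-Supervised Validation with Reused Covariates: Lower Bounds and the Exact Cost of Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral semi-supervised regression learns kernel eigenfeatures from all $N$ covariates, then splits $n$ labels between fitting and validation. The validation covariates thus help to build the features they are meant to test. We determine the cost of this reuse. Under eigenvalue decay $j^{-q}$, tuning the ridge penalty and the rank, up to its oracle value, has worst-case truncated risk of exact order
$$\min\{1,\ (N-n+1)\,n^{-q/(q+1)}\}.$$
Reuse is therefore harmless without unlabeled data, but each unlabeled point adds as much worst-case risk as the whole oracle rate. With abundant unlabeled data, validation can select a predictor with zero validation error and arbitrarily large test error, with probability tending to one. Two simple modifications restore the oracle rate for every $N$.

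## 1 Introduction

Spectral methods for semi-supervised learning (SSL) estimate the leading eigenfunctions of a kernel operator from pooled covariates and regress the labels on them (Ji et al., 2012). Kim and Kim (2026) analyze this estimator when the covariates are noisy proxies. They obtain the rate $n^{-q/(q+1)}$ when the proxies are accurate, the pool is large, and the rank and ridge penalty are well chosen.

To choose these parameters they hold out some labels, but keep the corresponding covariates in the pool. Their guarantee for this step (Theorem 3.6) assumes that validation error tracks test error uniformly over the candidates. They leave the verification of that assumption open. It looks mild: no validation label is reused, and the validation covariates are a vanishing fraction of a large pool.

We show that it cannot be dropped for general grids. The unlabeled data, which might be expected to dilute the dependence, are what make it harmful.

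### 1.1 Unsupervised Preprocessing and Validation

Unsupervised preprocessing before a split is often regarded as safe (Hastie et al., 2009, p. 246), and principal components are reused across folds in current practice (Wang et al., 2026). Empirical studies report both noticeable optimism (Hornung et al., 2015) and small effects (Roth, 2026). The closest theory is due to Moscovich and Rosset (2022). They exhibit validation bias for variance screening, category grouping and rescaling, show that it can affect model selection, and explain why no bound covers arbitrary preprocessing. We know of no earlier matching bounds for selection after principal component analysis.

With fixed tuning, kernel principal component regression is minimax optimal (Dicker et al., 2017), and Seo et al. (2026) relax the pool size needed by its semi-supervised version. Our examples use two known effects. Principal component scores shrink out of sample in high dimension (Lee et al., 2010; Abrahamsen and Hansen, 2011), and heteroskedastic noise distorts leading eigenvectors (Zhang et al., 2022).

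### 1.2 Main results and contributions

We make three contributions. First, we construct well-specified models in which validation selects an arbitrarily bad predictor. This happens with exact covariates, bounded eigenfunctions and two-sided polynomial decay. It also happens, along a subsequence, for one fixed distribution. Second, we prove an upper bound that matches without logarithmic factors and needs no eigengap. It rests on a distribution-free inequality for empirical eigenspaces. Third, we show that a small norm penalty repairs the selector while still reusing every covariate.

## 2 Set Up and Notation

Let $\kappa$ be a Mercer kernel on a compact metric space with $\kappa(x,x)\le1$. Its RKHS $\mathcal H$ has norm $\|\cdot\|$, and $k_x=\kappa(x,\cdot)$. The triples $(X_i,\widehat X_i,Y_i)$ are iid with $Y_i=g(X_i)+\mu_i$. We observe the proxies $\widehat X_1,\dots,\widehat X_N$ and the first $n$ labels.

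Fix $q>2$ and put
$$r_n=n^{-q/(q+1)},\qquad s_n=\lceil n^{1/(q+1)}\rceil.$$
The class $\mathcal M_n$ consists of all kernels and distributions satisfying the following conditions.

- **(M1)** *Target and noise.* $\|g\|\le1$ and $\mathbb E[e^{t\mu}\mid X,\widehat X]\le e^{t^2/2}$ for all $t$.
- **(M2)** *Spectrum.* The eigenvalues of $\mathbb E[k_X\otimes k_X]$ satisfy $\lambda_j\le j^{-q}$.
- **(M3)** *Proxy accuracy.* $\mathbb E\|k_{\widehat X}-k_X\|^2\le r_n$.

A model in $\mathcal M_n$ is *regular* if $\widehat X=X\in\mathbb R$ and the $L_2$-normalized eigenfunctions $\phi_j$ satisfy $|\phi_j|\le C$, with $1/2$-Hölder constants obeying $\sum_j\lambda_jL_{\phi_j}^2\le C$. Regular models satisfy (A1)–(A4) and (A6) of Kim and Kim (2026).

Let $\mathbb E_*$ average over a fresh observation, and put $\psi(t)=\min\{t^2,1\}$. We use the risks
$$\mathcal E(h)=\mathbb E_*\big(h(\widehat X)-g(X)\big)^2,\qquad \bar{\mathcal E}(h)=\mathbb E_*\psi\big(h(\widehat X)-g(X)\big).$$
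Truncation discounts huge errors on tiny sets, which even an independent validation sample would miss. Lower bounds for $\bar{\mathcal E}$ also hold for $\mathcal E$. Clipping $h$ to $[-1,1]$ gives a predictor whose $\mathcal E$-risk is at most $4\bar{\mathcal E}(h)$.

Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $q$. Throughout, $n\ge n_0(q)$ is a multiple of 4.

## 3 Validation with Reused Covariates

### 3.1 Estimation

Split the labeled indices into halves $T$ (training) and $V$ (validation), and let $U$ index the unlabeled points. Write $|h|_I^2=\sum_{i\in I}h(\widehat X_i)^2$, with inner product $\langle\cdot,\cdot\rangle_I$. We use the same notation for vectors.

**Stage 1: features.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\sum_{i\le N}k_{\widehat X_i}\otimes k_{\widehat X_i}$. The nonzero ones are those of the Gram matrix. Let $\widehat{\mathcal F}_s$ be the span of the first $s$ eigenfunctions, omitting any with eigenvalue zero. Ties are broken by a rule that depends only on the operator.

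**Stage 2: fitting and selection.** Let $\widehat g_{s,\xi}$ minimize $\frac2n|Y-h|_T^2+\xi\|h\|^2$ over $\widehat{\mathcal F}_s$, with minimum norm if $\xi=0$. Let $\widehat g_{\rm sel}$ be any minimizer of $|Y-h|_V^2$ among the candidates $\widehat g_{s,\xi}$, $(s,\xi)\in\mathcal S\times\Xi$. Here $\mathcal S$ is finite and $\Xi\subset[0,\infty)$ is compact.

This is the procedure of Kim and Kim (2026). Write $S=\max\mathcal S$ and $M=|\mathcal S||\Xi|\le\infty$. Proofs are deferred to the appendix.

### 3.2 Lower Bounds

Say that the selector *fails at level $L$* if $|\widehat g_{\rm sel}-g|\ge L$ on a set of covariate probability at least $1/3$.

**Theorem 3.1 (Failure of validation).** *Let $N>n$, $2\le S\le N/8$ and $L\ge1$. Each statement below holds for a regular model depending only on $(n,N,S,L,q)$.*

1. *If $0\in\Xi$, failure at level $L$ has probability at least $c(N-n)/N$. The noise can be taken to be zero or standard Gaussian.*
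2. *If $0\in\Xi$ and $n$, $S$ and $N/n$ tend to infinity, then with probability tending to one the selector has zero validation error and fails at level $L$.*
3. *There is a set $\Xi_0\subset(0,1]$ of size $S^2$ such that, if $\mathcal S=\{1,\dots,S\}$ and $\Xi\supset\Xi_0$, failure at level $L$ has probability at least $c\min\{1,S(N-n)/n\}$.*

The level $L$ may grow arbitrarily fast. Part 2 therefore violates the validation condition of Kim and Kim for any prescribed value of its constant. By part 3 with $S=\lfloor n/8\rfloor$, a single unlabeled point can cause failure with constant probability.

The mechanism is as follows. An unlabeled point with slightly more feature noise than the others acquires its own principal component. On the labeled points this component is tiny and almost collinear with the first one. Least squares gives the two components large coefficients, and their contributions nearly cancel at every labeled point, including the validation points. At a fresh point the two scores shrink by different factors, so the cancellation is lost.

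The construction extends in two directions.

**Corollary 3.2 (Two-sided decay).** *If $S=\lfloor N/8\rfloor$, part 2 holds for regular models with $\lambda_j\asymp j^{-q}$ and $\lambda_{s_n}-\lambda_{s_n+1}\asymp s_n^{-q-1}$.*

For example, take $N\gg n^{(3q+2)/(q+1)}$ and the grid $\{s_n,\lfloor N/8\rfloor\}\times\{0\}$. The first candidate lies in the oracle-rate regime of Kim and Kim, yet validation chooses the second.

**Corollary 3.3 (One fixed model).** *Fix sequences of sample sizes and grids with $0\in\Xi$, $N/n\to\infty$, $S\to\infty$ and $S=o(N)$. There is a single model, belonging to every $\mathcal M_n$, for which $\mathcal E(\widehat g_{\rm sel})\to\infty$ in probability along a subsequence.*

### 3.3 Generalization Error Bounds

The upper bound uses an inequality that assumes nothing about the distribution or its spectrum.

**Proposition 3.4 (Out-of-sample control).** *Let $X_1,\dots,X_{2l}$ be iid. Let $\tau_k$ be the $k$th largest eigenvalue of their Gram matrix, or zero if $k>2l$. Then*
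$$\mathbb E\sup_{h\in\mathcal H}\Big\{l\,\mathbb E_*\psi(h(X))-4\sum_{i\le2l}h(X_i)^2-12\tau_k\|h\|^2\Big\}\le64k+le^{-k/9}.$$

On the span of the first $k$ empirical eigenfunctions, $\tau_k\|h\|^2\le\sum_ih(X_i)^2$. A function in that span which is small on the entire pool is thus small at most fresh points.

**Theorem 3.5 (Risk of the selector).** *If the grid contains $(s_n,r_n)$, then for every $N\ge n$,*
$$\sup_{\mathcal M_n}\mathbb E\,\bar{\mathcal E}(\widehat g_{\rm sel})\lesssim\frac Sn+\min\{S,M\}\,\frac{N-n}{N}.$$

For grids of bounded size with $0\in\Xi$, the second term matches part 1 of Theorem 3.1. For the full regularization path it matches part 3, which gives our main result.

**Theorem 3.6 (Exact rate).** *For the grid $\{1,\dots,s_n\}\times[0,1]$ and every $N\ge n$,*
$$\sup_{\mathcal M_n}\mathbb E\,\bar{\mathcal E}(\widehat g_{\rm sel})\asymp\min\big\{1,\ (N-n+1)\,n^{-q/(q+1)}\big\}.$$
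*The same holds with the supremum restricted to regular models. For each $(n,N)$ it also holds on a subgrid with $O(s_n^3)$ candidates.*

The oracle rate thus holds uniformly if and only if $N-n=O(1)$. The selector is uniformly consistent if and only if $N-n=o(n^{q/(q+1)})$.

### 3.4 Practical considerations

Let $\widehat g_{\rm split}$ be the selector whose features are learned from $T\cup U$ only. Let $\widehat g_{\rm pen}$ keep all covariates in the pool, but select by minimizing $|Y-h|_V^2+32(\log n)\|h\|^2$.

**Theorem 3.7 (Two repairs).** *If the grid contains $(s_n,r_n)$, then for every $N\ge n$, uniformly over $\mathcal M_n$,*
$$\mathbb E\,\bar{\mathcal E}(\widehat g_{\rm split})\lesssim\frac Sn,\qquad \mathbb E\,\bar{\mathcal E}(\widehat g_{\rm pen})\lesssim r_n+\frac{\min\{S,\log 2M\}}n.$$

The first bound shows that the loss in Theorem 3.6 is due to reuse. The second gives the oracle rate on every such grid of polynomial size, with no validation or eigengap condition. The penalty is immediate to compute, since $\|h\|$ is the Euclidean norm of the fitted coefficients.

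## 4 Application to Distribution Regression

In distribution regression, $X$ is a probability measure and $\widehat X$ is computed from a bag of $m$ draws. Theorems 3.5 and 3.7 apply under (M1)–(M3). For example, take the linear kernel on mean embeddings with base kernel bounded by one. The left side of (M3) is then at most $1/m$.

The lower bounds hold for every bag size. Replace each covariate $x$ by the point mass $\delta_x$, which its empirical measure reproduces exactly. Larger bags therefore do not protect the selector.

## 5 Discussion

Reusing validation covariates and adding unlabeled data are each compatible with the oracle rate. Together they can destroy consistency, because a learned feature may concentrate on a point that has no label.

Our results do not contradict the conditional theorem of Kim and Kim (2026), and we do not address grids on which every candidate is already known to satisfy their eigengap condition. The results show that validation cannot be relied on to reject the other candidates. The examples are worst-case constructions and use a zero or very small ridge penalty; zero is the value in their experiments. The smallest penalty that makes reuse safe remains to be determined.

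# APPENDIX

## A Proof

### A.1 Proofs for Section 3.2

#### A.1.1 Construction and basic identities

Fix $J\ge1$, $0<\pi\le1/4$, and a power of two $D\ge N^5$. A covariate is a pair $(t,z)$ with independent coordinates, where $z$ is uniform on $\{\pm1,\dots,\pm D\}$. The class $t$ carries a vector $F_t\in\mathbb R^2$ and a weight $d_t$:

| Classes | Probability of each | $F_t$ | $d_t$ |
|---|---|---|---|
| common, $t=\pm$ | $1/4$ | $\frac12(1,\pm\epsilon)$ | $1$ |
| rare, $t=1,\dots,J$ | $\pi/J$ | $\eta_tF_+$ | strictly decreasing, in $(3,4)$ |
| $D$ filler classes | $(\frac12-\pi)/D$ | $0$ | distinct, in $(2,3)$ |

The kernel is
$$\kappa((t,z),(t',z'))=\langle F_t,F_{t'}\rangle+\nu\sqrt{d_td_{t'}}\,\operatorname{sgn}(zz')\,\mathbf 1\{|z|=|z'|\}.$$
In the *noiseless model*, $Y=g(X)$ is the second coordinate of $F_t$, so $\|g\|\le1$. In the *Gaussian model*, $g=0$ and $\mu\sim N(0,1)$.

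Place the common points in $[0,1]$ and the others in $[2,3]$, and let $\delta_0$ be the least spacing. The positive parameters are chosen in the order $\nu,\epsilon,(\eta_t)$, subject to
$$\nu\le\min\{\delta_0^2/64,\ (D+2)^{-q}/4\},\qquad N\epsilon^2<\nu,\qquad\bar\eta:=\max_t\eta_t\le\delta_0.$$

**Regularity.** Let $H$ be a $D\times D$ Hadamard matrix. The functions $(d_t/\mathbb Ed_t)^{1/2}\operatorname{sgn}(z)H_{j,|z|}$, $j\le D$, are orthonormal, bounded by 2, and orthogonal to all functions of $t$. They are eigenfunctions with eigenvalue $\nu\,\mathbb Ed_t/D$.

The other two eigenfunctions satisfy $\sqrt\lambda\,\phi=\langle\gamma,F_t\rangle$, where $(\lambda,\gamma)$ is a unit eigenpair of $\mathbb EF_tF_t^\top$. Each attains its largest modulus on a class of probability $1/4$, so it is bounded by 2. The smaller of their eigenvalues is at most $\epsilon^2/4$. Thus all eigenvalues but the first are at most $4\nu$, and (M2) holds.

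The map $x\mapsto F_t$ is 1-Lipschitz. The Lipschitz constants therefore satisfy $\sum_j\lambda_j\operatorname{Lip}(\phi_j)^2\le2+4\nu(4/\delta_0)^2\le3$. The domain is bounded, so both models are regular.

**Admissible samples.** Call a sample of at most $N$ covariates *admissible* if:

- its values of $|z|$ are distinct, and its filler points have distinct classes;
- both common classes occur in $T$ and in $V$;
- it has an unlabeled rare point, and all unlabeled rare points share one class $t_*$;
- its labeled rare points have distinct classes, none equal to $t_*$.

There are finitely many admissible samples, so all limits below are uniform over them. A *fresh point* is a common point whose $|z|$ does not occur in the sample. Fresh points have total probability at least $\frac12(1-N/D)\ge1/3$.

An admissible sample has Gram matrix $(\langle F_{t_i},F_{t_j}\rangle)_{ij}+\nu\operatorname{diag}(d_{t_i})$. Let $f$ be an empirical eigenfunction with eigenvalue $\sigma>\nu$, and put $b=\sum_if(X_i)F_{t_i}$. Evaluating $\sigma f=\sum_if(X_i)k_{X_i}$ at a sample point gives
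$$(\sigma-\nu d_{t_i})f(X_i)=\langle b,F_{t_i}\rangle.\tag{1}$$
So $f$ takes a single value $f(\pm)$ on the sample points of class $\pm$. Evaluating at a fresh point $x$ of that class gives
$$f(x)=\langle b,F_\pm\rangle/\sigma=(1-\nu/\sigma)\,f(\pm).\tag{2}$$

Let $N_\pm$ count the common sample points, and put $\Sigma=\sum_\pm N_\pm F_\pm F_\pm^\top$. Its eigenvalues satisfy $\Lambda_1\ge1/2$ and $\Lambda_2\le N\epsilon^2/4<\nu$. Let $\gamma$ be its top unit eigenvector, with positive first coordinate. For a rare class with $N_t\ge1$ sample points, define
$$p_0(\pm)=\langle\gamma,F_\pm\rangle,\qquad p_t(\pm)=N_t\big\langle(\nu(d_t-1)I-\Sigma)^{-1}F_+,F_\pm\big\rangle.$$

#### A.1.2 Auxiliary lemmas

**Lemma A.1 (Empirical spectrum).** *For an admissible sample and small $\bar\eta$, the eigenfunctions can be listed in the following order.*

1. *One function $f_0$.*
2. *One function per rare point, by increasing class, with eigenvalues above $3\nu$. For class $t$ these are a function $f_t$, equal to 1 on the sample points of that class, and $N_t-1$ contrasts. Contrasts vanish at sample points of other classes and at fresh points.*
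3. *The functions $k_{X_i}$ of the filler points, with distinct eigenvalues in $(2\nu,3\nu)$. Each vanishes at all other sample points and at fresh points.*
4. *Functions with eigenvalues below $2\nu$.*

*The functions in groups 1 and 2 vanish at the sample's filler points. As $\bar\eta\to0$:*

- *the eigenvalues of $f_0$ and $f_t$ tend to $\Lambda_1+\nu$ and $\nu d_t$;*
- *$f_0(\pm)\to p_0(\pm)$, and $f_0\to0$ at rare sample points;*
- *$f_t(\pm)/\eta_t\to p_t(\pm)$, and $f_t/\eta_t\to0$ at rare sample points of other classes.*

*Proof.* The coordinate vector of a filler point is an exact Gram eigenvector, with eigenvalue $\nu d_t$. So is any vector supported on one rare class and summing to zero. Both kinds have $b=0$, so (2) gives the vanishing at fresh points.

Their orthogonal complement is invariant and does not depend on $\eta$. On it, at $\eta=0$, the Gram matrix has the simple eigenvalue $\Lambda_1+\nu$ and a simple eigenvalue $\nu d_t$ for each rare class present. All its other eigenvalues are at most $\Lambda_2+\nu<2\nu$. Continuity of eigenvalues and of simple eigenvectors gives the ordering, the limits for $f_0$, and the normalization of $f_t$.

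For $f_t$, substituting (1) into the definition of $b$ yields
$$b=N_t\eta_tF_++\frac{\Sigma b}{\sigma-\nu}+\sum_{\text{rare }t'\ne t}\frac{N_{t'}\eta_{t'}^2F_+F_+^\top b}{\sigma-\nu d_{t'}}.$$
Since $\Lambda_2<\nu(d_t-1)<\Lambda_1$, it follows that
$$b/\eta_t\to N_t\Big(I-\frac{\Sigma}{\nu(d_t-1)}\Big)^{-1}F_+.$$
The remaining limits follow from (1). ∎

Let $\mathcal W_0$ be the span of groups 1 and 2, and let $\mathcal W$ be the span of groups 1 to 3.

**Lemma A.2 (Loss of cancellation).** *The vectors $p_0$ and $p_*:=p_{t_*}$ are linearly independent. Moreover, given $L$, one can choose $\epsilon$ so that the following holds for all small $\bar\eta$ and all admissible samples. If $h\in\mathcal W$ satisfies $|h|\le1$ at the labeled common and rare points, and $|h(+)-h(-)|\ge\epsilon/2$, then $|h|\ge L+1$ at every fresh point.*

*Proof.* *Step 1: independence.* The vectors $F_\pm$ form a basis of $\mathbb R^2$. Dependence would make $(\nu(d_{t_*}-1)I-\Sigma)^{-1}F_+$ parallel to $\gamma$, so $F_+$ would be an eigenvector of $\Sigma$. This is impossible, because
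$$\Sigma F_+=N_+\langle F_+,F_+\rangle F_++\tfrac14N_-(1-\epsilon^2)F_-.$$

*Step 2: near collinearity.* As $\epsilon\to0$, we have $\Sigma=\operatorname{diag}((N_++N_-)/4,0)+O(\epsilon)$. Hence $\gamma$ and $(\nu(d_{t_*}-1)I-\Sigma)^{-1}F_+$ have first coordinates with nonzero limits, and second coordinates $O(\epsilon)$. For $p\in\{p_0,p_*\}$, the values $p(\pm)$ thus have a nonzero limit, and $p(+)-p(-)=O(\epsilon^2)$.

Solving $\alpha p_0(\pm)+\beta p_*(\pm)=h(\pm)$ gives
$$\beta=\frac{p_0(+)\{h(-)-h(+)\}+\{p_0(+)-p_0(-)\}h(+)}{p_0(+)p_*(-)-p_0(-)p_*(+)}.$$
The denominator is nonzero and $O(\epsilon^2)$. The numerator has modulus at least a fixed multiple of $\epsilon$. We can therefore fix $\epsilon$ so that $|\beta p_*(\pm)|\ge7(L+3)$ for every allowed $h$.

*Step 3: fresh points.* Up to contrasts and filler functions, write
$$h=\alpha'f_0+\beta'f_{t_*}/\eta_{t_*}+\sum_{t\ne t_*}c_tf_t.$$
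Consider the linear map from $(\alpha',\beta',(c_t))$ to $h(\pm)$ and the values at the labeled rare points. As $\bar\eta\to0$, it converges to the invertible block-diagonal matrix with blocks $[p_0,p_*]$ and $I$. So the coefficients are bounded, and $(\alpha',\beta')=(\alpha,\beta)+o(1)$ uniformly in $h$.

Put $\chi_0=\Lambda_1/(\Lambda_1+\nu)\ge10/11$ and $\chi_*=1-1/d_{t_*}\le3/4$. By (2), at a fresh point $x$ of class $\pm$,
$$h(x)=\chi_0h(\pm)-(\chi_0-\chi_*)\,\beta p_*(\pm)+o(1).$$
Since $\chi_0-\chi_*>1/7$, its modulus is at least $L+1$ for small $\bar\eta$. ∎

#### A.1.3 Proof of Theorem 3.1

Let $\mathcal A$ be the event that:

- no value of $|z|$ and no filler class is repeated;
- there are at least $N/8$ filler points;
- each of $T,V$ contains at least $n/16$ points of each common class.

A union bound and Hoeffding's inequality give $\mathbb P(\mathcal A^c)\le N^{-3}+5e^{-cn}\le n^{-2}$. The probabilities claimed in the theorem are at least of order $1/n$, so intersecting with $\mathcal A$ changes only constants.

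Suppose that $\mathcal A$ holds and the sample is admissible with at most $S-1$ rare points. Then Lemma A.1 gives
$$\mathcal W_0\subset\widehat{\mathcal F}_S\subset\mathcal W.$$
In particular, every candidate lies in $\mathcal W$.

*Parts 1 and 2.* Take $J=1$. Consider the event that no rare point is labeled and that between 1 and $S-1$ rare points are unlabeled. With $\pi=1/N$, its probability is at least $(N-n)/(eN)$. In part 2, take $\pi=\min\{S,N/n\}^{1/2}/N$. Then $n\pi\to0$, $(N-n)\pi\to\infty$ and $N\pi/S\to0$, so the probability tends to one. Work on the intersection of this event with $\mathcal A$.

Every candidate vanishes at each filler point $X_i$ with $i\in V$. Indeed, $k_{X_i}$ is either orthogonal to $\widehat{\mathcal F}_s$, or it is a feature that vanishes on $T$ and so receives coefficient zero.

For small $\bar\eta$, the vectors $f_0(\pm)$ and $f_1(\pm)$ are independent. Hence $\widehat g_{S,0}(\pm)$ equals the training class mean $\bar Y^T_\pm$.

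In the noiseless model, $\widehat g_{S,0}$ therefore has zero validation error, and so does $\widehat g_{\rm sel}$. Thus $\widehat g_{\rm sel}(\pm)=\pm\epsilon/2$, and Lemma A.2 gives failure at level $L$.

In the Gaussian model, let $n_\pm$ be the validation class counts. Comparing $\widehat g_{\rm sel}$ with $\widehat g_{S,0}$ gives
$$\sum_\pm n_\pm\big(\widehat g_{\rm sel}(\pm)-\bar Y^V_\pm\big)^2\le\sum_\pm n_\pm\big(\bar Y^T_\pm-\bar Y^V_\pm\big)^2.$$
Given the covariates, the four means are independent centered Gaussians with variances in $[2/n,16/n]$. With probability at least $c$, the four numbers $\pm\sqrt n\,\bar Y_\pm^T$ and $\pm\sqrt n\,\bar Y_\pm^V$ all lie in $[1,1.1]$. The display then gives $|\widehat g_{\rm sel}(\pm)-\bar Y_\pm^V|\le0.3/\sqrt n$. Since $\epsilon<n^{-1/2}$, Lemma A.2 applies again.

*Part 3.* Use the noiseless model with
$$J=S^2,\qquad\pi=\tfrac14\min\Big\{\frac Sn,\frac1{N-n}\Big\},\qquad\eta_t=\delta^{4^{J-t}},\qquad\Xi_0=\{\eta_t^3:t\le J\}.$$

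*Step 1: the event.* With probability at least $\frac34(N-n)\pi$, exactly one unlabeled point is rare. Independently, by Markov's inequality, at most $S-2$ labeled points are rare with probability at least $1/2$. Given both, the rare classes are distinct with probability at least $1/2$. The intersection has probability at least $\frac3{64}\min\{1,S(N-n)/n\}$. Work on this event and $\mathcal A$.

*Step 2: a candidate with small validation error.* Let $h$ be the candidate whose last feature is $f_{t_*}$ and whose penalty is $\xi=\eta_{t_*}^3$. Let $\delta\to0$. The features are orthogonal in $\mathcal H$, and their norms have finite positive limits.

Suppose $t<t_*$ is the class of a rare validation point. The normal equation for its coefficient is
$$\tfrac n2\,\xi\,\|f_t\|^2c_t=\langle f_t,Y-h\rangle_T.$$
Here $|f_t|_T=O(\eta_t)$, $|Y-h|_T\le|Y|_T$ and $\eta_t\le\eta_{t_*}^4$. Hence $c_t\to0$.

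The remaining features are $f_0$, $f_{t_*}/\eta_{t_*}$, and those of the rare training points of class below $t_*$. Their coefficients solve a ridge problem with penalty matrix $O(\xi/\eta_{t_*}^2)\to0$. Its design converges to a matrix of full column rank. Its response converges to $\pm\epsilon/2$ on common points and to zero elsewhere, and a combination of $p_0$ and $p_*$ fits this limit exactly. The coefficients converge to those of that fit. By Lemma A.1, $|Y-h|_V\to0$.

*Step 3: the selected candidate.* Fix $\delta$ so small that $|Y-h|_V\le\epsilon/4$ and Lemma A.2 holds. Then $|Y-\widehat g_{\rm sel}|_V\le\epsilon/4$. So $\widehat g_{\rm sel}(+)-\widehat g_{\rm sel}(-)\ge\epsilon/2$, and $|\widehat g_{\rm sel}|\le1$ on $V$. Also $|\widehat g_{\rm sel}|_T\le|Y|_T\le1$, as for any ridge fit. Lemma A.2 gives failure at level $L$. ∎

#### A.1.4 Proof of Corollary 3.2

The *cosine model* has uniform design on a unit interval and kernel $2^{-q}\sum_{j\ge1}j^{-q}\phi_j(x)\phi_j(x')$, where the $\phi_j$ are the nonconstant orthonormal cosines. It is regular, because $L_{\phi_j}^2\lesssim j$ and $q>2$.

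With probability $1/20$, draw $X$ from this model on $[4,5]$ and set $Y=0$. Otherwise draw from the noiseless model of part 2. Set the kernel to zero between the two components. They are at distance at least one, so the eigenfunction conditions persist.

The cosine component has eigenvalues $b_j=(2j)^{-q}/20$. Require also that $4\nu<b_{2D+4}$. The other component then has one eigenvalue above $b_1$ and $D+1$ eigenvalues below $b_{2D+4}$. So $\lambda_j=b_{j-1}$ for $2\le j\le2D+4$, and $b_j\le\lambda_j\le b_{\lceil j/2\rceil}\le j^{-q}$ for all $j\ge2$. This proves the spectral claims.

With probability tending to one, the event used in part 2 holds, with at most $N/32$ rare points and at most $N/16$ cosine points. Then at most $S$ Gram eigenvalues exceed $3\nu$, and at least $S$ exceed $2\nu$. Hence $\widehat{\mathcal F}_S=\mathcal W_0\oplus\mathcal W'$, where $\mathcal W'$ lies in the span of the filler functions and the cosine RKHS.

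On the sample, $\mathcal W_0$ and $\mathcal W'$ have disjoint supports, and all labels on the support of $\mathcal W'$ are zero. So $\widehat g_{S,0}$ lies in $\mathcal W_0$ and has zero validation error. As before, $\widehat g_{\rm sel}(\pm)=\pm\epsilon/2$. Apply Lemma A.2 to the restriction of $\widehat g_{\rm sel}$ to the finite component. ∎

#### A.1.5 Proof of Corollary 3.3

Take a disjoint union of finite blocks $k=1,2,\dots$, with zero kernel between blocks. Compactify it by one point, where the kernel vanishes and the leftover mass is placed. Block $k$ has mass $w_k$ and carries the noiseless construction for $n=n_k$, with $J=1$ and $w_k\pi=\min\{S,N/n\}^{1/2}/N$. Multiply its kernel by $a_k^2$ and its target by $2^{-k}a_k$, so that $\|g\|\le1$.

Choose the parameters inductively, in this order.

1. Take $w_k\le2^{-k}$ with $w_kN_{n_j}\le2^{-k}$ for all $j<k$.
2. Take $n_k$ large, as specified below.
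3. Take $a_k\le2^{-k}$ with $a_k^2\le R_k^{-q}$, where $R_k$ is the total rank of blocks $1,\dots,k$. Require also that $Na_k^2$ be below the least positive eigenvalue of the kernel matrix on the earlier blocks.
4. Take the level $L_k$ with $w_k(2^{-k}a_kL_k)^2\ge k$.

The kernel is continuous, and the third choice gives (M2). If $n_k$ is large enough, then $S/2>R_{k-1}+1$, and the following hold together with probability at least $1-2^{1-k}$:

- no later block is sampled, and $T$ contains every point of the earlier blocks;
- the sample in block $k$ is admissible, with at least $S$ fillers, no labeled rare point, and at most $S/2$ rare points.

Then $\widehat{\mathcal F}_S$ is spanned by the RKHS of the earlier blocks, by $\mathcal W_0$, and by some filler functions. So $\widehat g_{S,0}$, and hence $\widehat g_{\rm sel}$, has zero validation error. Lemma A.2, applied to $2^k\widehat g_{\rm sel}/a_k$ on block $k$, gives $\mathcal E(\widehat g_{\rm sel})\ge k/3$. ∎

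### A.2 Proofs for Sections 3.3 and 3.4

#### A.2.1 Notation and basic identities

Let $\varsigma_i$ be independent uniform signs. We use three published inequalities.

- **Sampling without replacement** (Hoeffding, 1963). If a sum of values in $[0,1]$ drawn without replacement has mean $a$, it exceeds $3a/2$ with probability at most $e^{-a/12}$.
- **Contraction** (Meir and Zhang, 2003). For a $K$-Lipschitz function $\varphi$ and any offset $A$, $\mathbb E\sup_v\{A(v)+\sum_i\varsigma_i\varphi(v_i)\}\le\mathbb E\sup_v\{A(v)+K\sum_i\varsigma_iv_i\}$.
- **Matrix series** (Tropp, 2012). If symmetric $d\times d$ matrices satisfy $\sum_iB_i^2\preceq aI$, then $\mathbb P\{\lambda_{\max}(\sum_i\varsigma_iB_i)\ge t\}\le de^{-t^2/(2a)}$.

For a function space $\mathcal V$, the *leverage* of $i$ in $I$ is $\sup_{v\in\mathcal V}|v|_{\{i\}}^2/|v|_I^2$, with $0/0=0$. Leverages are the diagonal entries of an orthogonal projection. They lie in $[0,1]$ and sum to at most $\dim\mathcal V$.

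Let $\Pi_s$ be the orthogonal projection onto $\widehat{\mathcal F}_s$, and write $[N]$ for the whole pool. By the spectral theorem,
$$\sigma_s\|v\|^2\le|v|_{[N]}^2\quad(v\in\widehat{\mathcal F}_s),\qquad|g-\Pi_sg|_{[N]}^2\le\sigma_s.\tag{3}$$
Since $\psi(a+b)\le2\psi(a)+2b^2$, condition (M3) gives
$$\bar{\mathcal E}(h)\le2\,\mathbb E_*\psi\big((h-g)(\widehat X)\big)+2r_n.\tag{4}$$

Put $e_i=Y_i-g(\widehat X_i)$. For $I\in\{T,V\}$, let $Q_I(s)=\sup_{v\in\widehat{\mathcal F}_s}\langle e,v\rangle_I^2/|v|_I^2$. The space $\widehat{\mathcal F}_s$ depends only on covariates, and $\mathbb E(e_i-\mu_i)^2\le r_n$. Hence
$$\mathbb EQ_I(s)\le2s+nr_n.\tag{5}$$

Suppose that $|Y-h|_I^2+\rho\|h\|^2\le|Y-h'|_I^2+\rho\|h'\|^2$, and put $Q=\langle e,h-h'\rangle_I^2/|h-h'|_I^2$. Expanding the squares and using $2a\sqrt Q\le a^2/2+2Q$ gives
$$|h-g|_I^2+2\rho\|h\|^2\le3|h'-g|_I^2+2\rho\|h'\|^2+8Q.\tag{6}$$

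#### A.2.2 Auxiliary lemmas

**Lemma A.3 (Two samples).** *Let $I,I'$ index independent iid proxy samples of size $n/2$, and let $\rho\ge32\log n$. With probability at least $1-1/n$,*
$$|h|_{I'}^2\le3|h|_I^2+\rho\|h\|^2\qquad\text{for all }h\in\mathcal H.$$

*Proof.* Put $A=\sum_{I\cup I'}k_{\widehat X_i}\otimes k_{\widehat X_i}$ and $w_i=(A+\rho)^{-1/2}k_{\widehat X_i}$. Then $\|w_i\|^2\le1/\rho$, and $\sum_iw_i\otimes w_i$ has norm at most one.

Pair each $i\in I$ with an index $i'\in I'$, and set $B_i=w_{i'}\otimes w_{i'}-w_i\otimes w_i$. These operators act on a space of dimension at most $n$, and $\sum_iB_i^2$ has norm at most $2/\rho$. Swapping within pairs shows that $\sum_iB_i$ has the law of $\sum_i\varsigma_iB_i$. Its top eigenvalue thus exceeds $1/2$ with probability at most $ne^{-\rho/16}\le1/n$. Otherwise,
$$|h|_{I'}^2-|h|_I^2\le\tfrac12\big(|h|_{I'}^2+|h|_I^2+\rho\|h\|^2\big),$$
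which is the claim. ∎

**Lemma A.4 (Oracle candidate).** *Let $h_0=\widehat g_{s_n,r_n}$ and $\rho_0=nr_n/2$. Then $\mathbb E\sigma_{s_n}\lesssim Nr_n$. There is also a random variable $W\ge0$ with $\mathbb EW\lesssim s_n$ such that, with probability at least $1-1/n$,*
$$|h_0-g|_V^2+\rho_0\|h_0\|^2\le W.$$
*The last conclusion also holds for features learned from $T\cup U$.*

*Proof.* Let $\sigma_j^\circ$ be the eigenvalues of the latent Gram matrix. Projecting onto the first $k$ population eigenfunctions shows that $\mathbb E\sum_{j>k}\sigma_j^\circ\le N\sum_{j>k}\lambda_j$, as in Shawe-Taylor et al. (2005). Taking $k=\lfloor s_n/2\rfloor$ gives $\mathbb E\sigma_{s_n}^\circ\lesssim Ns_n^{-q}$. Weyl's inequality for singular values gives $\sigma_j\le2\sigma_j^\circ+2\sum_i\|k_{\widehat X_i}-k_{X_i}\|^2$. This proves the first claim.

By exchangeability and (3), $\mathbb E|g-\Pi_{s_n}g|_T^2\le\frac n{2N}\mathbb E\sigma_{s_n}\lesssim s_n$. Apply (6) on $T$ with $h'=\Pi_{s_n}g$, and then (5), to get
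$$\mathbb E\big[|h_0-g|_T^2+\rho_0\|h_0\|^2\big]\lesssim s_n.$$
By Lemma A.3, we may take $W=3|h_0-g|_T^2+3\rho_0\|h_0\|^2+2\rho_0$. The argument uses only that the pool is an iid sample containing $T$. ∎

#### A.2.3 Proof of Proposition 3.4

Split the sample into halves $I_1,I_2$, and add an independent sample $I_3$ of size $l$. By Jensen's inequality we may replace $l\,\mathbb E_*\psi(h)$ by $\sum_{I_3}\psi(h(X_i))$.

Let $\mathcal V$ be the leading eigenspace, of dimension at most $4k$, of all $3l$ points. Let $\bar\tau$ be their $4k$th Gram eigenvalue. Both are symmetric functions of these points.

*Step 1: $\mathbb P(\bar\tau>3\tau_k)\le e^{-k/9}$.* Assume $\bar\tau>0$. Equip $\mathcal V$ with the inner product summed over all $3l$ points. The quadratic form $|\cdot|_{I_3}^2$ then has trace equal to the sum of the leverages over $I_3$. Given the unordered sample, this is a sum drawn without replacement with mean $4k/3$. It is at most $2k$ except with probability $e^{-k/9}$.

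In that case, at most $3k$ eigenvalues of the form exceed $2/3$. So on some $k$-dimensional subspace of $\mathcal V$,
$$|v|_{I_1\cup I_2}^2\ge\tfrac13|v|_{I_1\cup I_2\cup I_3}^2\ge\tfrac13\bar\tau\|v\|^2.$$
The min–max principle gives $\tau_k\ge\bar\tau/3$.

*Step 2: the finite-dimensional part.* We show that
$$Z':=\sup_{v\in\mathcal V}\Big\{\sum_{I_3}\psi(v(X_i))-|v|_{I_1\cup I_2}^2\Big\}\quad\text{satisfies}\quad\mathbb EZ'\le32k.$$
The argument combines a leverage count, as in Cohen et al. (2015), with an offset Rademacher bound, as in Liang et al. (2015).

For $i\notin I_1$, put $a_i=\sup\{v(X_i)^2:v\in\mathcal V,\ |v|_{I_1}\le1\}\in[0,\infty]$. The leverage of $i$ in $I_1\cup\{i\}$ is $a_i/(1+a_i)$. By exchangeability, its mean is at most $4k/(l+1)$. Hence
$$\mathbb E\sum_{I_3}\min\{a_i,1\}\le8k.$$
With $\tilde v_i=v(X_i)\mathbf 1\{a_i\le1\}$, we have
$$Z'\le\sum_{I_3}\mathbf 1\{a_i>1\}+\sup_{v\in\mathcal V}\Big\{\sum_{I_3}\psi(\tilde v_i)-\sum_{I_2}\psi(\tilde v_i)-|v|_{I_1}^2\Big\}.$$
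Swapping paired points of $I_2$ and $I_3$ changes neither $\mathcal V$ nor $I_1$, and $\psi$ is 2-Lipschitz. By symmetrization and contraction, the last supremum has mean at most
$$2\,\mathbb E\sup_{v\in\mathcal V}\Big\{2\sum_{I_3}\varsigma_i\tilde v_i-\tfrac12|v|_{I_1}^2\Big\}=4\,\mathbb E\sum_{I_3}a_i\mathbf 1\{a_i\le1\}.$$
The equality holds because $v\mapsto\tilde v_i$ has squared dual norm $a_i\mathbf 1\{a_i\le1\}$ with respect to $|\cdot|_{I_1}$. Thus $\mathbb EZ'\le4\,\mathbb E\sum_{I_3}\min\{a_i,1\}\le32k$.

*Step 3: the remainder.* Write $h=v+w$, with $v\in\mathcal V$ and $w\perp\mathcal V$. Then $|w|_{I_1\cup I_2\cup I_3}^2\le\bar\tau\|h\|^2$, and so
$$\sum_{I_3}\psi(h(X_i))\le2Z'+2|v|_{I_1\cup I_2}^2+2|w|_{I_3}^2\le2Z'+4|h|_{I_1\cup I_2}^2+4\bar\tau\|h\|^2.$$
The supremum to be bounded is therefore at most $2Z'$ when $\bar\tau\le3\tau_k$, and it is always at most $l$. Since $Z'\ge0$, the result follows. ∎

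#### A.2.4 Proof of Theorem 3.5

The claim is trivial if $N>2n$, so assume $N\le2n$. Then $\mathbb E\sigma_S\lesssim S$ by Lemma A.4. Write $\widehat g=\widehat g_{\rm sel}=\widehat g_{\widehat s,\widehat\xi}$ and $Q_I=Q_I(S)$.

*Step 1: no candidate concentrates on unlabeled points.* Let $\mathcal B$ be the event that every difference $v=\widehat g_{s,\xi}-\Pi_sg$ satisfies $|v|_U^2\le|v|_{T\cup V}^2$.

This holds if the leverages of $\widehat{\mathcal F}_S$ in $[N]$ sum to at most $1/2$ over $U$. Exchangeability and Markov's inequality give $\mathbb P(\mathcal B^c)\le2S(N-n)/N$.

Alternatively, each $v$ is invariant under permutations of the proxies in $V\cup U$. So $|v|_U^2/|v|_{V\cup U}^2$ has mean at most $2(N-n)/N$. Markov's inequality and a union bound give $\mathbb P(\mathcal B^c)\le4M(N-n)/N$.

*Step 2: validation error.* On the event of Lemma A.4, inequality (6) with $h'=h_0$ gives
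$$|\widehat g-g|_V^2\le3W+8Q_V.\tag{7}$$

*Step 3: the norm.* We claim that on $\mathcal B$,
$$\sigma_S\|\widehat g-g\|^2\lesssim\sigma_S+Q_T+|\widehat g-g|_V^2.\tag{8}$$
Assume $\sigma_S>0$, and put $\sigma=\sigma_{\widehat s}\ge\sigma_S$ and $\rho=n\widehat\xi/2$. By (3) and (6),
$$|\widehat g-g|_T^2+2\rho\|\widehat g\|^2\le3\sigma+2\rho+8Q_T.$$
If $\rho\ge\sigma$, this gives $\|\widehat g\|^2\le5/2+4Q_T/\sigma$. If $\rho<\sigma$, put $v=\widehat g-\Pi_{\widehat s}g$. Then (3) and $\mathcal B$ give
$$\sigma\|v\|^2\le2|v|_{T\cup V}^2\le4|\widehat g-g|_{T\cup V}^2+4\sigma\le24\sigma+32Q_T+4|\widehat g-g|_V^2.$$
In both cases $\|\widehat g-g\|^2\lesssim1+(Q_T+|\widehat g-g|_V^2)/\sigma$, which implies (8).

*Step 4: test error.* Apply Proposition 3.4 to the validation proxies, with $l=n/4$ and $k=S$. By interlacing, $\tau_S\le\sigma_S$. So there is a variable $Z\ge0$ with $\mathbb EZ\lesssim S$ such that
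$$\tfrac n4\,\mathbb E_*\psi\big((\widehat g-g)(\widehat X)\big)\le4|\widehat g-g|_V^2+12\sigma_S\|\widehat g-g\|^2+Z.$$
On the two good events, (7) and (8) bound the right side by $C(W+Q_T+Q_V+\sigma_S+Z)$, whose mean is $O(S)$. Off these events, use $\bar{\mathcal E}\le1$. Inequality (4) completes the proof. ∎

#### A.2.5 Proof of Theorem 3.6

Theorem 3.5 gives the upper bound. For $N>n$, part 3 of Theorem 3.1 with $L=1$ gives the lower bound. Both arguments also apply with $\Xi=\Xi_0\cup\{r_n\}$.

For $N=n$ we use the classical minimax bound. Take the cosine model with standard Gaussian noise. Put $k=\lfloor n^{1/(q+1)}\rfloor$ and
$$g_\varsigma=(2^qn)^{-1/2}\sum_{j\le k}\varsigma_j\phi_j,\qquad\varsigma\in\{\pm1\}^k.$$
Then $\|g_\varsigma\|^2\le k^{q+1}/n\le1$. Sign vectors that differ in one coordinate give sample laws with Kullback–Leibler divergence at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator has mean $\mathcal E$-risk at least $ck/n$ for some $\varsigma$. Apply this to $\widehat g_{\rm sel}$ clipped to $[-1,1]$. ∎

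#### A.2.6 Proof of Theorem 3.7

*Split features.* Inequality (7) still holds. Given the proxies in $T\cup U$, the space $\widehat{\mathcal F}_S+\mathbb Rg$ is a fixed RKHS of dimension at most $S+1$. Apply Proposition 3.4 to this space and the validation proxies, with $k=S+2$, so that $\tau_k=0$. Conclude as in Step 4 above.

*Penalized selection.* Put $\rho=32\log n\le\rho_0$ and $\widehat h=\widehat g_{\rm pen}$. On the event of Lemma A.4, inequality (6) gives
$$|\widehat h-g|_V^2+2\rho\|\widehat h\|^2\le3W+8Q,\qquad Q=\sup_h\frac{\langle e,h-h_0\rangle_V^2}{|h-h_0|_V^2},$$
where $h$ ranges over the candidates.

We always have $Q\le Q_V(S)$. If $M<\infty$, condition on all latent and proxy covariates and on the training labels. This fixes the candidates, so the normalized products with $\mu$ are $M$ variables that are 1-sub-Gaussian. Their largest square has mean $O(\log2M)$. Hence $\mathbb EQ\lesssim\min\{S,\log2M\}+nr_n$.

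Finally, draw an independent test sample $I'$ of size $n/2$. By Lemma A.3, with total failure probability at most $2/n$,
$$\sum_{i\in I'}\psi\big((\widehat h-g)(\widehat X_i)\big)\le3|\widehat h-g|_V^2+2\rho(\|\widehat h\|^2+1)\lesssim W+Q+\rho.$$
The left side never exceeds $n/2$. Take expectations, divide by $n/2$, and apply (4). ∎
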